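# Selection of Training Samples in Flow Matching and Classifier-Free Guidance: A One-Nat Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching, trained to optimality on a finite data set, sends almost every seed to a training sample. Existing particle-level theory describes the approach to that sample after capture. We determine which sample is selected, and when, for $N=e^{\Theta(d)}$ independent samples in $\mathbb R^d$ from a population with dimension-free bounds on its posterior covariances.

Follow the population trajectory from the same seed. Share each increment of the mutual information between the data and the noisy state among the training samples, in proportion to their posterior weights. With probability tending to one, the output is the first sample to collect one nat. Up to a vanishing Euclidean error, the empirical trajectory is the population trajectory until that moment and a straight segment afterwards. Classifier-free guidance obeys the same rule with extrapolated weights.

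As a consequence, two training sets of equal size give the same output from a common seed with probability asymptotically equal to their Jaccard similarity. Two further results need no regularity. The empirical flow tracks the population flow until the latter has expanded volume by $N^{1-o(1)}$, and a posterior majority is always absorbing.

## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023) generates a sample by integrating an ODE from a Gaussian seed. Classifier-free guidance (CFG; Ho and Salimans, 2021) steers this ODE toward a class. For a finite training set, the velocity field minimizing the training loss is explicit, and its unguided flow returns each of the $N$ samples with probability $1/N$. This settles the output distribution. It does not say which sample a given seed produces, or how the answer depends on the training set.

Cai, Su and Wang (2026) divide the particle dynamics into three stages, governed by the data mean, the convex hull and a local cluster. Their final stage starts from a capture condition: the trajectory is assumed to be near its target already. They ask for an end-to-end theory that explains the transition and the selection of the target without this assumption. We give such a theory for the exact empirical flow in high dimension, where the targets are the individual training samples.

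Our contributions are the following.

- *An exact selection rule.* Under a dimension-free covariance bound, we identify the selected sample, the capture time and the whole trajectory (Theorem 4). The rule uses only the population trajectory and the training samples.
- *The transition for an arbitrary population.* Without regularity, we bound how long the empirical flow follows the population flow, and we narrow the output down to $N^{o(1)}$ candidates (Theorem 3).
- *A sharp capture criterion.* For every data set and seed, a sample holding more than half of the posterior weight is the output (Theorem 5).
- *Dependence on the training set.* Asymptotically, the sampler is a min-hash of its training set (Corollary 6).
- *Guidance.* The selection rule and its consequences hold for CFG (Theorem 7).

The closest particle-level results concern late times. Wan et al. (2025), Baptista et al. (2025) and Pierret et al. (2026) prove capture by an atom once the trajectory is suitably placed at a sufficiently late time. Pierret et al. also study the resulting partition of the seed space. Biccari et al. (2026) show that every trajectory for finite data converges to an equilibrium of a limiting distance dynamics. Our theorem predicts the atom from the seed, and the decision takes place at a time bounded away from $1$.

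The time of this decision is the collapse time of Biroli et al. (2024), who located it by entropy and random-energy arguments. Achilli et al. (2025) extended that analysis to manifold models, and Bertrand et al. (2025) studied the concentration of the empirical weights in flow matching. These works describe the noisy marginals and their posteriors. The marginals do not determine how a deterministic trajectory passes through the transition. In our proof, that passage is governed by a feedback of each weight on itself.

Several tools are borrowed. The truncation in Lemma 8 is that of Chatterjee and Diaconis (2018). Lemma 2 rests on the density identity of Skreta et al. (2025) and Jiang and Ma (2026). The exchangeability argument for Corollary 6 is Broder's (1997). Selecting a sample by a race is also familiar from channel simulation (Li and El Gamal, 2018), where the race is built into the algorithm. Here it emerges from the ODE.

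**Table 1.** Summary of the results by stage.

| Stage | Ref | Data | Result |
|---|---|---|---|
| Early and intermediate | Theorem 3 | any compactly supported population | tracking until the volume expansion is $N^{1-o(1)}$ |
| Transition | Theorem 4 | Assumption 4.1 | the first sample to collect one nat is selected |
| Final | Theorem 5 | any finite set | a majority is absorbing; rate $\mathcal O(1-t)$ |
| Output | Corollary 6 | Assumption 4.1 | agreement probability is the Jaccard similarity |
| All stages, CFG | Theorem 7 | Assumptions 4.1 and 5.1 | the same rule with extrapolated weights |

**Paper Organization.** Section 2 fixes the notation, and Section 3 collects identities for the ideal fields. Sections 4 and 5 treat unconditional flow matching and CFG. Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation and Notation

### 2.1 Flow Matching

Let $p$ be a probability measure on $\mathbb R^d$, the *population*, with compact support $\mathcal D$ of diameter $D>0$. Let $Y\sim p$ and $G\sim\mathcal N(0,\mathbf I)$ be independent, and put $X_t=(1-t)G+tY$. The *population trajectory* from a seed $\xi\sim\mathcal N(0,\mathbf I)$ solves
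$$
\dot x_t=\frac{\mathbb E[Y\mid X_t=x_t]-x_t}{1-t},\qquad x_0=\xi .
$$

The training samples $y_1,\dots,y_N$, with $N\ge2$, are drawn independently from $p$ and independently of $\xi$. Replacing $p$ by their empirical measure gives the *empirical trajectory*
$$
\dot{\hat x}_t=\frac{\sum_j\pi_j(t,\hat x_t)\,y_j-\hat x_t}{1-t},\qquad \hat x_0=\xi,
\qquad
\pi_j(t,x)\propto\exp\Big(-\frac{\|x-ty_j\|^2}{2(1-t)^2}\Big),
$$
where $\sum_j\pi_j=1$. Its output is $\hat x_1=\lim_{t\uparrow1}\hat x_t$. Probabilities refer to the seed and the training set together.

### 2.2 Classifier-Free Guidance

A class is a closed set $\mathcal D_c\subset\mathcal D$ of positive mass, and $p_c$ is $p$ conditioned on it. For $w\ge1$, the guided population velocity is $w$ times the velocity for $p_c$ minus $w-1$ times the velocity for $p$.

The guided empirical trajectory is obtained by replacing $\pi_j$ with the *extrapolated weights*
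$$
\pi_j^w=w\pi_j^c-(w-1)\pi_j,
\qquad
\pi_j^c=\frac{\pi_j\mathbf 1\{y_j\in\mathcal D_c\}}{\sum_{i:\,y_i\in\mathcal D_c}\pi_i}.
$$
All these ODEs have unique solutions on $[0,1)$ (Cai et al., 2026), provided that the class contains a training sample.

### 2.3 Basic Notations

We write $I(t)=I(Y;X_t)$ for the population mutual information in nats, and $\varphi$ for the standard Gaussian density. Hats mark empirical objects, and the superscript $c$ marks objects of the class.

## 3 The Ideal Vector Fields in Signal-to-Noise Coordinates

Set $\lambda=t/(1-t)$ and $u=x/(1-t)$. We use $t$ and $\lambda$ interchangeably as arguments, and a prime denotes $\mathrm d/\mathrm d\lambda$. Let $q_\lambda$ be the density of $U=\lambda Y+G$. The posterior law of $Y$ given $U=u$ is
$$
\eta(\mathrm dy)=e^{\ell}\,p(\mathrm dy),\qquad \ell=\ell_\lambda(u,y)=\log\frac{\varphi(u-\lambda y)}{q_\lambda(u)} .
$$
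Denote its mean by $m$ and its covariance by $\Sigma$. Put
$$
v=y-m,\qquad g=u-\lambda m=\mathbb E[G\mid U=u],\qquad M(\lambda)=\mathbb E\operatorname{tr}\Sigma .
$$

**Proposition 1 (Standard identities).** *The following hold for $p$, and likewise for $p_c$ and for the empirical measures.*

(i) *The ODE becomes $u'_\lambda=m(u_\lambda)$ with $u_0=\xi$. We have $\partial_\lambda q+\operatorname{div}(qm)=0$, and $\xi\mapsto u_\lambda$ is a diffeomorphism carrying $\varphi$ to $q_\lambda$.*

(ii) *$\nabla_u\ell=\lambda v$, $\ \nabla_u m=\lambda\Sigma$ and $\nabla\log q=-g$. In particular, $\ell$ is concave in $u$.*

(iii) *$I'=\lambda M$ and $M'=-2\lambda\,\mathbb E\operatorname{tr}\Sigma^2$.*

Parts (i) and (ii) follow by differentiation. Part (iii) is due to Guo et al. (2005) and Payaró and Palomar (2009).

Under guidance the ODE is $u'=m^w:=wm^c-(w-1)m$. Write $r=\eta(\mathcal D_c)$.

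**Lemma 2 (Density of the guided flow).** *The guided population trajectory $u_\lambda$ has density at most $p(\mathcal D_c)^{-w}\,r\,q_\lambda$.*

For the proof, see Appendix B.1.

## 4 Stagewise Dynamics of Unconditional Flow Matching

We follow the trajectory in temporal order. At first it does not depend on the training set. It then selects a sample during a short transition, and finally moves straight toward that sample.

### 4.1 Early and Intermediate Tracking of the Population Flow

The logarithmic volume expansion along the population trajectory is
$$
\mathcal V(t)=\log\det\frac{\nabla_\xi x_t}{1-t}=\int_0^{\lambda(t)}\lambda\operatorname{tr}\Sigma(u_\lambda)\,\mathrm d\lambda .
$$
It is nondecreasing, depends on the seed but not on the training set, and has mean $I(t)$.

**Theorem 3 (Tracking for an arbitrary population).** *There is an absolute constant $C_0$ with the following property. Fix $T,\varepsilon\in(0,1)$ and put*
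$$
S=\log\Big(e+\frac{DT}{1-T}\Big),\qquad
\Gamma=S+\sqrt{S\log N/\varepsilon},\qquad
\Delta=C_0\big(\Gamma+\sqrt{d\Gamma}\big).
$$
*Suppose $\log N\ge\Delta+1$. Let $t_\Delta$ be the last time in $[0,T]$ at which $\mathcal V\le\log N-\Delta$. With probability at least $1-5\varepsilon$, the following hold.*

(i) *(Tracking) $\|\hat x_t-x_t\|\le(1-t)e^{-\Gamma}$ for all $t\le t_\Delta$.*

(ii) *(Localization) If $t_\Delta<T$, then $\hat x_1$ is one of the $e^{3\Delta}$ training samples nearest to $x_{t_\Delta}/t_\Delta$.*

For the proof, see Appendix C.1. If $\log N\asymp d$, $S=\mathcal O(\log d)$ and $\varepsilon$ is fixed, then $\Delta=\mathcal O(d^{3/4}\log^{1/4}d)$. In this regime $e^\Delta=N^{o(1)}$.

### 4.2 Transition and Selection by the One-Nat Rule

To single out one candidate, we use the following conditions.

**Assumption 4.1 (Population regularity).** For a constant $\kappa\ge1$:

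(i) *Scale:* $\|y\|\le\kappa\sqrt d$ on $\mathcal D$, and $\operatorname{tr}\operatorname{Cov}(Y)\ge d/\kappa$.

(ii) *Bounded posterior covariance:* $\Sigma\preceq\kappa\mathbf I$ for all $u$ and all $\lambda\le2\kappa$.

(iii) *Sample size:* $\log N=I(t_*)$ for a time $t_*$ with $\lambda_*:=\lambda(t_*)\in[1/\kappa,\kappa]$.

Condition (ii) gives a dimension-free Lipschitz bound for the population velocity. It holds for products of laws on a bounded interval and for strongly log-concave laws (Brascamp and Lieb, 1976). It also holds for Ising models whose interaction matrix has spectral width bounded away from $1$ from below (Eldan et al., 2022). No such bound is imposed on the empirical velocity.

Under (i) and (ii), condition (iii) forces $N=e^{\Theta(d)}$. For example, let $\nu$ be a fixed law on a bounded interval. The whole assumption holds for $p=\nu^{\otimes d}$, $N=\lfloor e^{ad}\rfloor$ and large $d$, whenever $a>0$ is less than the Shannon entropy of $\nu$.

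Define the *credit* of the $j$th sample by
$$
A_j(t)=\int_0^t\pi_j(s,x_s)\,\mathrm dI(s). \tag{1}
$$
The weights in (1) are evaluated along the *population* trajectory. The credits sum to $I(t)$. Let $\tau$ be the first time at which a credit reaches $1$.

**Theorem 4 (The one-nat rule).** *Under Assumption 4.1, there is $C=C(\kappa)$ such that, with probability at least $1-Cd^{-1/1000}$, the following hold.*

(i) *(Selection) We have $\tau<1$, exactly one index $J$ satisfies $A_J(\tau)=1$, and*
$$
\hat x_1=y_J .
$$

(ii) *(Transition) Let $t_{\rm cap}=\inf\{t:\max_j\pi_j(t,\hat x_t)>1/2\}$. Then*
$$
|t_{\rm cap}-\tau|\le d^{-5/8},\qquad |\tau-t_*|\le d^{-0.49}.
$$

(iii) *(Trajectory) Let $\bar x_t=x_t$ for $t\le\tau$, and let $\bar x_t=\frac{1-t}{1-\tau}x_\tau+\frac{t-\tau}{1-\tau}y_J$ for $t\ge\tau$. Then*
$$
\|\hat x_t-\bar x_t\|\le(1-t)\,d^{-1/8}\qquad\text{for all }t\in[0,1).
$$

For the proof, see Appendix D. The seed has norm about $\sqrt d$, and the error in (iii) is measured in the unnormalized Euclidean norm. We have not optimized the exponents.

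**Remark (Why one nat).** The following heuristic describes the mechanism of the proof. Near $t_*$, the leading samples have weights of order $d^{-1/2}$, and their displacements from the posterior mean are nearly orthogonal. Each pulls the trajectory toward itself. This raises its own log-weight by some amount $b_j$ and barely affects the others. The pull is proportional to the raised weight, so
$$
\mathrm db_j\approx e^{b_j}\pi_j\,\mathrm dI,\qquad\text{that is,}\qquad e^{-b_j}\approx1-A_j .
$$
Thus $b_j$ blows up when $A_j$ reaches $1$.

### 4.3 Final-stage Absorption by a Posterior Majority

The last stage needs no randomness, no separation and no restriction on the dimension.

**Theorem 5 (A majority is absorbing).** *Let $y_1,\dots,y_N$ be any points with diameter at most $D$, and let the seed be arbitrary. Suppose that $\pi_J(s,\hat x_s)>1/2$ for some $J$ and some $s\in(0,1)$. Put $\Omega_t=1/\pi_J(t,\hat x_t)-1$. Then the following hold for $t\in[s,1)$.*

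(i) *(Absorption) $\Omega_t\le\Omega_s^{\lambda(t)/\lambda(s)}$.*

(ii) *(Attraction)*
$$
\Big\|\hat x_t-ty_J-\frac{1-t}{1-s}(\hat x_s-sy_J)\Big\|\le(1-t)\,\frac{D\,\lambda(s)\,\Omega_s}{\log(1/\Omega_s)} .
$$
*In particular, $\hat x_1=y_J$.*

For the proof, see Appendix C.2. The threshold is sharp. For the data $\{-1,1\}$ and the seed $0$, both weights remain $1/2$ and the trajectory never moves.

### 4.4 Dependence on the Training Set

Overlapping training sets often produce the same output from the same seed. The selection rule gives the probability of this event.

**Corollary 6 (The sampler is a min-hash).** *Under Assumption 4.1, the following hold.*

(i) *There is a function $\mathsf h(\xi,y)$, depending only on $p$ and $N$, with the following property. With probability at least $1-Cd^{-1/1000}$, the output is the unique minimizer of $\mathsf h(\xi,\cdot)$ over the training set.*

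(ii) *Let $y_1,y_2,\dots$ be independent samples from $p$, and let $\mathcal A,\mathcal B$ be fixed index sets of size $N$. The outputs of the two empirical flows from a common seed satisfy*
$$
\Big|\,\mathbb P\big(\hat x_1^{\mathcal A}=\hat x_1^{\mathcal B}\big)-\frac{|\mathcal A\cap\mathcal B|}{|\mathcal A\cup\mathcal B|}\,\Big|\le Cd^{-1/1000}.
$$

For the proof, see Appendix D.6. For instance, resampling half of the training set leaves the output exactly unchanged with probability tending to $1/3$.

## 5 Selection under Classifier-Free Guidance

In this section $x_t$ and $\hat x_t$ are the guided trajectories.

**Assumption 5.1 (Class regularity).** We have $p(\mathcal D_c)\ge1/\kappa$ and $1\le w\le\kappa$. Moreover, $\Sigma^c\preceq\kappa\mathbf I$ for all $u$ and all $\lambda\le2\kappa$.

The covariance condition holds, for example, for a convex class in a strongly log-concave population.

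**Theorem 7 (The one-nat rule for CFG).**

(i) *(Absorption) Theorem 5 holds for the guided trajectory and any $y_J\in\mathcal D_c$. The threshold $1/2$ is replaced by $2w/(2w+1)$, and $D$ is replaced by $wD$.*

(ii) *(Selection) Under Assumptions 4.1 and 5.1, Theorem 4 and Corollary 6 hold for the guided flows with the credits*
$$
A_j(t)=\int_0^t\pi_j^w(s,x_s)\,\mathrm dI(s).
$$
*Here $t_{\rm cap}$ is the first time at which a sample of the class exceeds the threshold in (i), and $\mathsf h$ also depends on $\mathcal D_c$ and $w$.*

For the proof, see Appendices C.2 and D.

Samples outside the class never have positive credit. Inside the class,
$$
\pi_j^w=\big(w-(w-1)\hat r\big)\pi_j^c,
$$
where $\hat r$ is the total weight of the class. Guidance therefore affects selection in two ways. It changes the population trajectory, and it speeds up the accumulation of credit by a common factor between $1$ and $w$.

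**Remark (General time schedules).** A time schedule only reparameterizes the ideal trajectories (Cai et al., 2026). The integral (1) is invariant under reparameterization, so the selection rule is the same for every schedule.

## 6 Conclusion

We described the exact empirical flow from its seed to its output, without a capture assumption. It follows the population flow, selects the first training sample to collect one nat, and then moves straight toward it. The same description holds under guidance.

The exact rule is proved for exponentially many samples and populations with bounded posterior covariance. For other populations, including mixtures of widely separated components, we proved only Theorems 3 and 5. We have not treated Euler discretizations or learned fields. A natural next question is how many Euler steps are needed to select the same sample as the ODE.

## Appendix A. Guide to the Appendix

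Appendix B contains two general tools. Appendix C proves the results that need no regularity.

Appendix D proves the selection rule in four steps. We first control the flow outside a short window around $t_*$. Inside it, we separate a few heavy samples from a self-averaging background. We then exclude near ties between credits. Finally, we solve the perturbed dynamics until one sample holds a majority.

Throughout, at a given point $(\lambda,u)$, we write
$$
W(y)=\frac{e^{\ell_\lambda(u,y)}}{N},\qquad W_j=W(y_j),\qquad Z=\sum_jW_j,\qquad Z^c=\sum_{y_j\in\mathcal D_c}W_j .
$$
Thus $\pi_j=W_j/Z$ and $\hat q=Zq$.

## Appendix B. Auxiliary Tools

### B.1 Proof of Lemma 2

Let $\rho$ be the density of the guided trajectory, and put $Q=(q^c)^wq^{1-w}$. Along a guided trajectory,
$$
(\log\rho)'=-\operatorname{div}m^w,\qquad(\log q)'=-\operatorname{div}m+(m^w-m)\cdot\nabla\log q .
$$
The second identity also holds with $q^c,m^c$ in place of $q,m$. Since $\nabla\log(q^c/q)=\lambda(m^c-m)$, we obtain
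$$
\big(\log(\rho/Q)\big)'=-w(w-1)\lambda\|m^c-m\|^2\le0 .
$$
At $\lambda=0$ we have $\rho=Q=\varphi$. Hence $\rho\le Q=p(\mathcal D_c)^{-w}r^wq\le p(\mathcal D_c)^{-w}rq$. ∎

### B.2 Importance sampling

**Lemma 8.** *Fix $(\lambda,u)$, a bounded vector-valued function $f$, and $\vartheta>0$. Averaging over the training set,*
$$
\mathbb E\Big\|\sum_jW_jf(y_j)-\int f\,\mathrm d\eta\Big\|\le\|f\|_\infty\big(\sqrt\vartheta+2\eta(W>\vartheta)\big),
\qquad
\mathbb E\max_jW_j\le\vartheta+\eta(W>\vartheta).
$$

*Proof.* For every bounded $F$ we have $\mathbb E\sum_jW_jF(y_j)=\int F\,\mathrm d\eta$. The terms with $W_j\le\vartheta$ have total variance at most $\vartheta\|f\|_\infty^2$. The remaining terms have total expected weight $\eta(W>\vartheta)$. Both bounds follow. ∎

## Appendix C. Proofs without Regularity Assumptions

### C.1 Proof of Theorem 3

Put $L=\log N$, $\Lambda=\lambda(T)$, $\lambda_\Delta=\lambda(t_\Delta)$ and $\delta=\hat u-u$. Note that $e^{-\Gamma}\le\varepsilon$ and $e^{-\Gamma}\le1/(\Lambda D)$.

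**Stability.** Apply Proposition 1(iii) to the empirical measure and integrate by parts. This gives
$$
\mathbb E\int_0^\infty\lambda^3\operatorname{tr}\hat\Sigma(\hat u_\lambda)^2\,\mathrm d\lambda\le\mathbb E\int_0^\infty\lambda\hat M\,\mathrm d\lambda\le L .
$$
With probability at least $1-\varepsilon$, the integral on the left is at most $L/\varepsilon$. Use $\|\hat\Sigma\|_{\rm op}\le D^2$ for $\lambda\le1/D$, and Cauchy–Schwarz for larger $\lambda$. On this event,
$$
\int_0^\Lambda\lambda\|\hat\Sigma(\hat u_\lambda)\|_{\rm op}\,\mathrm d\lambda\le\tfrac12+\sqrt{SL/\varepsilon}\le\Gamma .
$$

Moving $u$ by at most $1/(\Lambda D)$ multiplies each posterior weight by at most $e$. It therefore multiplies $\|\hat\Sigma\|_{\rm op}$ by at most $e$. By Grönwall's inequality, as long as $\|\delta\|\le e^{-\Gamma}$,
$$
\|\delta_\lambda\|\le e^{3\Gamma}\int_0^\lambda\|\hat m(u)-m(u)\|. \tag{2}
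$$

**Tracking.** The change of variables $q_\lambda(u_\lambda)e^{\mathcal V}=\varphi(\xi)$ gives
$$
\ell_\lambda(u_\lambda,y)=\mathcal V+\tfrac12\big(\|\xi\|^2-\|u_\lambda-\lambda y\|^2\big). \tag{3}
$$
If $y$ is drawn from the posterior at $u_\lambda$, then $u_\lambda-\lambda y$ is standard Gaussian. We use the standard bounds
$$
\mathbb P\big(\|G\|^2\ge d+2\sqrt{ds}+2s\big)\le e^{-s},\qquad
\mathbb P\big(\|G\|^2\le d-2\sqrt{ds}\big)\le e^{-s}.
$$
Take $\vartheta=e^{-\Delta/2}$. For $C_0$ large, (3) yields
$$
\mathbb E\big[\mathbf 1\{\lambda\le\lambda_\Delta\}\,\eta(W>\vartheta)\big]\le2e^{-20\Gamma},\qquad\sqrt\vartheta\le e^{-20\Gamma}.
$$
Also $\|\hat m-m\|\le\|\sum_jW_jv_j\|+D|Z-1|$, where $v_j=y_j-m$. Lemma 8 now gives
$$
\mathbb E\int_0^{\lambda_\Delta}\|\hat m(u)-m(u)\|\le10\Lambda De^{-20\Gamma}\le10e^{-19\Gamma}.
$$
With probability at least $1-\varepsilon$, this integral is at most $e^{-5\Gamma}$. Then (2) and continuity prove (i).

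**Localization.** We have $(\hat u_\lambda/\lambda)'=-\hat g/\lambda^2$ and $\mathbb E\|\hat g\|\le\sqrt d$. Hence $\hat x_1$ exists almost surely. It has the empirical law, and
$$
\hat u_\lambda-\lambda\hat x_1=\int_\lambda^\infty\hat g_s\,\frac{\lambda\,\mathrm ds}{s^2}.
$$
The function $\Phi(z)=\exp\big((\|z\|-\sqrt d)_+^2/4\big)$ is convex, and $\mathbb E\Phi(\hat g_s)\le\mathbb E\Phi(G)\le2$. If $\Lambda\ge1/D$, Jensen's inequality gives
$$
\mathbb E\sup_{1/D\le\lambda\le\Lambda}\Phi(\hat u_\lambda-\lambda\hat x_1)\le2\int_{1/D}^\infty\min\Big(\frac1s,\frac\Lambda{s^2}\Big)\mathrm ds\le4S .
$$
With probability at least $1-2\varepsilon$, we therefore have $\|\hat u_\lambda-\lambda\hat x_1\|\le\sqrt d+4\sqrt\Gamma$ on this range, together with $\|\xi\|^2\ge d-2\sqrt{d\Gamma}$.

If $t_\Delta<T$, then $\mathcal V(t_\Delta)=L-\Delta\ge1$. Since $\mathcal V\le\lambda^2D^2/2$, this forces $\lambda_\Delta\ge1/D$. By (i) and (3), for $C_0$ large, the output has $W\ge e^{-2\Delta}$ at $(\lambda_\Delta,u_{\lambda_\Delta})$. So does every training sample that is at least as near to $x_{t_\Delta}/t_\Delta$.

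The time $\lambda_\Delta$ depends only on the seed, so $\mathbb E\sum_jW_j=1$ there. With probability at least $1-\varepsilon$, at most $e^{2\Delta}/\varepsilon\le e^{3\Delta}$ samples have $W_j\ge e^{-2\Delta}$. This proves (ii). ∎

### C.2 Proofs of Theorems 5 and 7(i)

For $i\ne J$, put $z_i=y_i-y_J$ and
$$
s_i=\log\frac{\pi_i}{\pi_J}=\lambda(\hat u-\lambda y_J)\cdot z_i-\frac{\lambda^2}{2}\|z_i\|^2,
\qquad\text{so that}\qquad\Omega=\sum_{i\ne J}e^{s_i}.
$$
Let $\bar z=\hat u'-y_J$. Differentiation gives
$$
\lambda s_i'=s_i-\frac{\lambda^2}2\|z_i\|^2+\lambda^2\,\bar z\cdot z_i .
$$

We have $\|\bar z\|\le\vartheta\sum_ie^{s_i}\|z_i\|$. Without guidance this holds with $\vartheta=1/(1+\Omega)$. With guidance it holds with $\vartheta=w$, because $|\pi_i^w|\le we^{s_i}$ when $y_J\in\mathcal D_c$. Using $s_i\le\log\Omega$ and Cauchy–Schwarz,
$$
\lambda\Omega'\le\Omega\log\Omega-\lambda^2\Big(\frac12-\vartheta\Omega\Big)\sum_{i\ne J}e^{s_i}\|z_i\|^2 .
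$$

Above the stated thresholds, $\Omega<1$ and $\vartheta\Omega<1/2$. Then $\Omega$ decreases, so these conditions persist, and $\lambda^{-1}\log\Omega$ is nonincreasing. This is (i).

Finally, $(\hat u-\lambda y_J)'=\bar z$ has norm at most $D\Omega$, or $wD\Omega$ with guidance. Integrating the bound in (i) gives (ii). ∎

## Appendix D. Proof of the One-Nat Rule

We prove Theorem 7(ii). Theorem 4 is the case $w=1$, $\mathcal D_c=\mathcal D$.

From now on, $u$ and $\hat u$ are the guided trajectories. Constants depend only on $\kappa$, and $d$ is large. A superscript $\star$ refers either to the whole data set or to the class, with support $\mathcal D_\star$. Unless stated otherwise, all quantities are evaluated along $u_\lambda$.

Put $\omega=d^{1/1000}$, so that $\sqrt d=\omega^{500}$. We use the scales
$$
\beta=\omega^{-10},\qquad\zeta_2=\omega^{-93},\qquad\zeta_1=\omega^{-160},\qquad\mathcal E=\omega^{-250}.
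$$
The *window* is $\mathcal W=[\lambda_-,\lambda_+]$, where $\lambda_\pm=\lambda_*\pm\omega/\sqrt d$.

Proposition 1(iii) gives $-2\lambda\kappa M\le M'\le0$. Hence $M\asymp d$ and $|M'|\le Cd$ on $[0,2\kappa]$, and $\log N\asymp d$. Put $M_*=M(\lambda_*)$ and $k=\lambda_*M_*\asymp d$. On $\mathcal W$ we have $I'=k(1+\mathcal O(\omega/\sqrt d))$.

Let $P_\lambda$ be the law of $(U,Y)$. By Lemma 2, for $F\ge0$,
$$
\mathbb E\sum_jW_jF(u_\lambda,y_j)=\mathbb E\int F(u_\lambda,y)\,\eta(\mathrm dy)\le C\int F\,\mathrm dP_\lambda . \tag{4}
$$
Exponential tilts of a posterior are again posteriors. Assumption 4.1(ii) therefore gives, for all $u,z$ and $0<\lambda\le2\kappa$,
$$
\int e^{z\cdot v}\,\mathrm d\eta\le e^{\kappa\|z\|^2/2}. \tag{5}
$$

### D.1 Posterior estimates

Define
$$
\Xi=\big|\|v\|^2-M_*\big|+|g\cdot v|+|m\cdot v|+|m^w\cdot v| .
$$

**Lemma 9.**

(a) *For $\lambda\le2\kappa$ and $1\le s\le\sqrt d$, we have $P_\lambda(|\ell-I|>s\sqrt d)\le Ce^{-s^2/C}$.*

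(b) *For $\lambda\in\mathcal W$, we have $P_\lambda(\Xi>\omega^8\sqrt d)\le Ce^{-\omega^{16}/C}$.*

(c) *For $\lambda\in\mathcal W$ and $a\in\mathbb R$, we have $P_\lambda(\ell\in[a,a+1])\le C/\sqrt d$.*

*Proof.* The unguided population flow represents $U$ as a $C$-Lipschitz image of a standard Gaussian. Write
$$
\ell=\tfrac12\|U\|^2-\tfrac12\|G\|^2-\psi(U),\qquad\psi=\log(q/\varphi),
$$
where $\psi$ is $C\sqrt d$-Lipschitz. By Gaussian concentration, each of $\|U\|^2$, $\|G\|^2$, $\psi(U)$ and $\|g\|^2$ deviates from its mean by more than $s\sqrt d$ with probability at most $Ce^{-s^2/C}$. This proves (a).

For (b), the three inner products are controlled by (5). Indeed, $m$ and $m^w$ have norm at most $C\sqrt d$, and so does $g$ outside an event of probability $e^{-d/C}$. For the remaining term, use
$$
\lambda^2\|v\|^2=\|G\|^2-\|g\|^2+2\lambda\,g\cdot v,\qquad|M(\lambda)-M_*|\le C\omega\sqrt d .
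$$

For (c), condition on $Y=y$ and on the component of $G$ orthogonal to $y$. Then $\ell$ is a concave function of one standard Gaussian coordinate, with slope $\lambda\,v\cdot y/\|y\|$. Where $\Xi\le\omega^8\sqrt d$, we have $v\cdot y=\|v\|^2+m\cdot v\ge M_*/2$, so the slope is at least $\sqrt d/C$. By concavity, the set with such a slope and with $\ell\in[a,a+1]$ has length at most $C/\sqrt d$. Adding the bound in (b) proves (c). ∎

### D.2 Outside the window

Let $E_0$ be the event that the class contains at least $Np(\mathcal D_c)/2$ training samples. Its complement has probability at most $e^{-N/C}$. On $E_0$, Lemma 2 applied to the empirical measure shows that $\hat u_\lambda$ has conditional density at most $CZ^cq\le CZq$. In particular, for $a>0$,
$$
\mathbb P\big(E_0\cap\{Z^c(\hat u_\lambda)\le a\}\big)\le Ca . \tag{6}
$$

**Lemma 10.** *With probability at least $1-C/d$,*
$$
\sup_{\lambda\le\lambda_-}\|\hat u_\lambda-u_\lambda\|\le d^{-2},\qquad
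\sup_{\lambda\le\lambda_-}\max_j|A_j|\le d^{-2},\qquad
Z(\lambda_+)\le d^{-2}.
$$

*Proof.* We have $|I(\lambda_\pm)-\log N|\ge\omega\sqrt d/C$. Lemma 9(a) gives
$$
\sup_{\lambda\le\lambda_-}P_\lambda(W>e^{-\sqrt d})+P_{\lambda_+}(W\le e^{\sqrt d})\le Ce^{-\omega^2/C}. \tag{7}
$$

For $\lambda\le\lambda_-$, the density bound for $\hat u_\lambda$ and Lemma 8 imply
$$
\mathbb E\big[\mathbf 1_{E_0}\|\hat m^\star-m^\star\|(\hat u_\lambda)\big]
\le C\int\mathbb E\Big\|\sum_{y_j\in\mathcal D_\star}W_j(y_j-m^\star)\Big\|\,q\,\mathrm du
\le C\sqrt d\,e^{-\omega^2/C}.
$$
Since $m^w$ is $C$-Lipschitz, Grönwall's and Markov's inequalities give the first claim.

Put $r^\star=\eta(\mathcal D_\star)$. The density of $u_\lambda$ is at most $Cr^\star q$, and $r^\star\pi_j^\star\le W_j+|Z^\star-r^\star|$. Lemma 8 and (7) give $\mathbb E[\mathbf 1_{E_0}\max_j|\pi_j^w|]\le Ce^{-\omega^2/C}$. Integrating against $I'\le Cd$ proves the second claim.

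At $\lambda_+$, the terms with $W_j\le e^{\sqrt d}$ have total expectation at most $Ce^{-\omega^2/C}$, by (4) and (7). A larger term exists with probability at most $e^{-\sqrt d}$, since $\mathbb EZ=1$. This proves the last claim. ∎

### D.3 Geometry inside the window

Define a set depending only on the seed:
$$
\mathcal L=\Big\{y\in\mathcal D:\max_{\lambda\in\mathcal W}W(y)<e^{-\omega^{15}}\Big\}.
$$
Call $j$ *light* if $y_j\in\mathcal L$, and *heavy* otherwise. Put
$$
\bar Z^\star=\eta(\mathcal L\cap\mathcal D_\star),\qquad
B^\star=\int_{\mathcal L\cap\mathcal D_\star}v\,\mathrm d\eta,\qquad
B^0=\int_{\mathcal D_c}v\,\mathrm d\eta=r(m^c-m).
$$
The three vectors $B,B^c,B^0$ have norm at most $\sqrt\kappa$. Finally, write
$$
m_-=m(u_{\lambda_-}),\qquad e_j=y_j-m_-,\qquad H=\sum_{j\text{ heavy}}W_j .
$$

**Lemma 11.** *With probability at least $1-C/\omega$, we have $\|\xi\|\le2\sqrt d$, and the following hold throughout $\mathcal W$.*

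(G1) *$\|m-m_-\|\le C\omega^9$ and $|(Z^c)'|\le C\omega^8\sqrt d\,\max(Z^c,\beta)$. For heavy $j$, $|(\log W_j)'|\le C\omega^8\sqrt d$.*

(G2) *For heavy $i,j$,*
$$
\big|e_i\cdot e_j-M_*\mathbf 1_{i=j}\big|+|m_-\cdot e_j|\le C\omega^8\sqrt d,
\qquad
|B^\star\cdot e_j|+|B^0\cdot e_j|\le C\omega^8 .
$$

(G3) *$\int_{\mathcal W}H\le\omega^{17}/d$ and $H\le C\omega^{25}/\sqrt d$.*

(G4) *Uniformly for $\|\delta\|\le\omega^{14}/\sqrt d$,*
$$
\sum_{j\text{ light},\ y_j\in\mathcal D_\star}W_je^{\lambda\delta\cdot v_j}\,(1,v_j)=(\bar Z^\star,B^\star)+\mathcal O(\omega^{14}/\sqrt d).
$$

*Proof.* Restrict to $\|\xi\|\le2\sqrt d$, so that $\|u\|\le C\sqrt d$. Differentiating along the trajectory,
$$
\ell'=\big(g+\lambda(m^w-m)\big)\cdot v-\lambda\big(\|v\|^2-\operatorname{tr}\Sigma\big),
\qquad
m'=\int v\,\ell'\,\mathrm d\eta .
$$
Thus $|\ell'|\le C(\Xi+\int\Xi\,\mathrm d\eta)\le Cd$. It follows that $\ell$, $\Xi$, $B^\star\cdot e_j$ and $B^0\cdot e_j$ have derivatives $\mathcal O(d^2)$. It suffices to bound them on a grid of mesh $d^{-3}$.

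**(G1).** Combine (4), Lemma 9(b), Markov's inequality and a union bound over the grid. Outside an event of probability $C/d$, throughout $\mathcal W$,
$$
\eta\big(\Xi>2\omega^8\sqrt d\big)+\sum_jW_j\mathbf 1\big\{\Xi(y_j)>2\omega^8\sqrt d\big\}\le e^{-3\omega^{15}}. \tag{8}
$$
Hence $\|\ell'\|_{L^2(\eta)}\le C\omega^8\sqrt d$ and $\|m'\|\le\sqrt\kappa\,\|\ell'\|_{L^2(\eta)}$. This gives the bound on $m$. The bound on $(Z^c)'=\sum_{y_j\in\mathcal D_c}W_j\ell'(y_j)$ also follows from (8).

Whenever $W_j\ge e^{-2\omega^{15}}$, (8) forces $\Xi(y_j)\le2\omega^8\sqrt d$, and so $|(\log W_j)'|\le C\omega^8\sqrt d$. Over the whole window, this allows a change of at most $C\omega^9$. Every heavy index therefore satisfies $W_j\ge e^{-2\omega^{15}}$ throughout $\mathcal W$. This completes (G1).

**(G2).** The bounds on $\|e_j\|^2$ and $m_-\cdot e_j$ have just been proved. Condition on the seed. At time $\lambda_-$, independence and (5) give
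$$
\mathbb E\sum_{i\ne j}W_iW_j\mathbf 1\big\{|e_i\cdot e_j|>\omega^8\sqrt d\big\}\le2e^{-\omega^{16}/C}. \tag{9}
$$
A heavy pair violating the bound would contribute at least $e^{-4\omega^{15}}$. Markov's inequality excludes it.

The vectors $B^\star$ and $B^0$ depend only on the seed. The same argument with one index bounds their products with $e_j$ at every grid time.

**(G3).** With probability at least $1-1/d$, all $W_j(\lambda_-)\le d$. By (G1), all heavy weights then remain in $[e^{-2\omega^{15}},e^{\omega^{15}}]$. By (4) and Lemma 9(c), the expected total weight in this range is at most $C\omega^{15}/\sqrt d$ at each time. Integration and Markov's inequality give $\int_{\mathcal W}H\le\omega^{17}/d$ with probability at least $1-C/\omega$. The pointwise bound follows from $|H'|\le C\omega^8\sqrt d\,H$.

**(G4).** Condition on the seed, and fix $(\lambda,\delta)$. Each coordinate of the sum has independent summands. Their absolute values, and their total variance, are at most
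$$
Cd\,e^{-\omega^{15}+C\omega^{14}}\le e^{-\omega^{15}/2}.
$$
By Bernstein's inequality, a deviation of $d^{-3}$ from the mean has probability at most $2\exp(-d^{-6}e^{\omega^{15}/2}/C)$. The sums and their means are $e^{Cd}$-Lipschitz in $(\lambda,\delta)$. A net with $e^{Cd^2}$ points therefore makes the estimate uniform.

The mean is $\int_{\mathcal L\cap\mathcal D_\star}e^{\lambda\delta\cdot v}(1,v)\,\mathrm d\eta$. By (5), $\|e^{\lambda\delta\cdot v}-1\|_{L^2(\eta)}\le C\|\delta\|$. Cauchy–Schwarz and $\Sigma\preceq\kappa\mathbf I$ show that the mean differs from $(\bar Z^\star,B^\star)$ by at most $C\|\delta\|$. ∎

Call a pair consisting of a seed and a training set *good* if the conclusions of Lemma 11 hold. For a good pair, (G3) and (G4) give
$$
Z^\star=\bar Z^\star+\mathcal O(\omega^{25}/\sqrt d). \tag{10}
$$

### D.4 Excluding ties

For $0<z\le z'$, put
$$
f(z,z')=\frac wz-\frac{w-1}{z'}\in\Big[\frac1z,\frac wz\Big].
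$$
A sample of the class has $\pi_j^w=W_jf(Z^c,Z)$. We shall repeatedly use the following fact. If $z,z'\ge\beta/2$ are changed by $\mathcal O(\omega^{200}/\sqrt d)$, then $f$ changes by a factor $1+\mathcal O(\mathcal E)$.

For every index, define the truncated credit
$$
\alpha_j(\lambda)=k\int_{\lambda_-}^\lambda W_jF,\qquad F=f\big(\max(Z^c,\beta),\max(Z,\beta)\big).
$$
For a good pair, light indices have $\alpha_j\le1/d$, and (G3) gives
$$
\sum_{j\text{ heavy}}\alpha_j(\lambda_+)\le C\omega^{27},\qquad\alpha_j'\le C\omega^{35}\sqrt d . \tag{11}
$$
Divide $\mathcal W$ into $\lceil\omega^{130}\rceil$ equal cells, forming the *fine grid*. Its mesh is $h\le2\omega^{-129}/\sqrt d$. By (11), each $\alpha_j$ increases by less than $\zeta_2$ across a cell.

**Lemma 12.** *With probability at least $1-C/\omega$, the following holds at every point of the fine grid. No $\alpha_j$ is within $\zeta_1$ of $1$, and at most one is within $\zeta_2$ of $1$.*

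*Proof.* Fix the training set and a grid point. Regard all quantities as functions of $u_{\lambda_-}$, which determines the population trajectory. Let $P$ be a set of $n\in\{1,2\}$ indices. Let $E_P$ be the set of good values of $u_{\lambda_-}$ for which $|\alpha_i-1|\le\zeta_n$ for all $i\in P$. On $E_P$, these indices are heavy.

Translate a point of $E_P$ by $\sum_{i\in P}\gamma_iy_i/d$, where $|\gamma_i|\le1$. Mark quantities on the new population trajectory with a tilde. The difference $\delta$ of the two trajectories satisfies
$$
\|\delta\|\le C/\sqrt d,\qquad\|\delta-\delta_{\lambda_-}\|\le C\omega/d\qquad\text{on }\mathcal W .
$$
Proposition 1(ii) gives $\log\tilde W_j=\log W_j+\lambda\delta\cdot v_j+\mathcal O(1/d)$. Thus $\tilde W_j\asymp W_j$ for all $j$. By (G3) and (G4), $\tilde F=F(1+\mathcal O(\mathcal E))$.

For $i\in P$, (G1) and (G2) give $\lambda\delta\cdot v_i=\gamma_ik/d+\mathcal O(\omega^9/\sqrt d)$. Consequently,
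$$
\tilde\alpha_j\asymp\alpha_j\ \text{ for all }j,
\qquad
\log\tilde\alpha_i=\log\alpha_i+\gamma_i\frac kd+\mathcal O(\mathcal E)\ \text{ for }i\in P. \tag{12}
$$

Let $\gamma$ range over $(C_1\zeta_n\mathbb Z)^n\cap[0,1]^n$, with $C_1$ large. The corresponding translates of $E_P$ are disjoint. Otherwise two points of $E_P$ would differ by a translation with some $|\gamma_i|\ge C_1\zeta_n$, contradicting (12). There are at least $(C_1\zeta_n)^{-n}$ translates. Each has $q_{\lambda_-}$-measure at least $q_{\lambda_-}(E_P)/C$, because $\|\nabla\log q\|\le C\sqrt d$ in this region.

By (11) and (12), there is a constant $C_2$ such that every translate lies in
$$
E_P^*=\Big\{\alpha_i\ge1/C_2\text{ for all }i\in P,\ \text{ and }\ \#\{j:\alpha_j\ge1/C_2\}\le C\omega^{27}\Big\}.
$$
A point belongs to at most $(C\omega^{27})^n$ of the sets $E_P^*$. Therefore
$$
\sum_{|P|=n}q_{\lambda_-}(E_P)\le(C\zeta_n\omega^{27})^n .
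$$
Summing over the grid gives $C\omega^{-3}$ for $n=1$ and $C\omega^{-2}$ for $n=2$. Finally, $u_{\lambda_-}$ is independent of the training set and has density at most $Cq_{\lambda_-}$. ∎

### D.5 The dynamics of the race

Now let $\delta=\hat u-u$. Define
$$
\theta_j=\lambda\delta\cdot v_j,\qquad
\hat Z^\star=\sum_{y_j\in\mathcal D_\star}W_je^{\theta_j},\qquad
b_j=k\int_{\lambda_-}^\lambda\hat\pi_j^w,
$$
where $\hat\pi_j^w$ is the extrapolated weight at $\hat u$. Then
$$
\hat\pi_j^w=
\begin{cases}
W_je^{\theta_j}f(\hat Z^c,\hat Z),&y_j\in\mathcal D_c,\\
-(w-1)W_je^{\theta_j}/\hat Z,&y_j\notin\mathcal D_c,
\end{cases}
\qquad
\delta'=\sum_j\hat\pi_j^wv_j-\frac{wB^0}{r}. \tag{13}
$$

**Lemma 13.** *Consider a good pair with $\|\delta_{\lambda_-}\|\le d^{-2}$. Let $\lambda_1\in\mathcal W$ be such that $Z^c\ge\beta$ on $[\lambda_-,\lambda_1]$. Suppose that $\alpha_j(\lambda_1)\le1-\zeta_1$ for all indices of the class, except possibly one heavy index $J$ with $b_J(\lambda_1)\le\omega^{10}$. Then, on $[\lambda_-,\lambda_1]$,*
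$$
\|\delta\|\le\omega^{14}/\sqrt d,\qquad|\theta_j-b_j|\le\mathcal E\ \text{ for heavy }j. \tag{14}
$$
*Moreover, $e^{b_j}\le2/\zeta_1$ for heavy $j\ne J$, and*
$$
\hat Z^\star=Z^\star+W_Je^{\theta_J}+\mathcal O(\omega^{185}/\sqrt d),
\qquad
\alpha_J=1-e^{-b_J}+\mathcal O(\mathcal E). \tag{15}
$$
*If there is no exceptional index, the terms involving $J$ are omitted.*

*Proof.* The inequalities (14) are strict at $\lambda_-$. We assume them up to a given time and show that they improve strictly.

**The other weights stay small.** Outside the class, $b_j\le0$. Let $X\ge0$ be the sum of $W_je^{\theta_j}$ over the heavy indices of the class. By (G3), (G4) and (10),
$$
\hat Z^\star=Z^\star+X+\mathcal O(\omega^{25}/\sqrt d).
$$
The function $X\mapsto f(Z^c+X,Z+X)$ is decreasing. Hence $f(\hat Z^c,\hat Z)\le F(1+C\mathcal E)$.

For a heavy index $j\ne J$ of the class, (13) and (14) now give
$$
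1-e^{-b_j}\le(1+C\mathcal E)\alpha_j\le1-\zeta_1/2 .
$$
For a heavy index outside the class, they give $e^{-b_j}\le1+C\alpha_j$. In both cases $|b_j|\le C\min(1,\alpha_j)\log d$. Together with (11) and $b_J\le\omega^{10}$, this yields
$$
\sum_{j\text{ heavy}}|b_j|\le C\omega^{27}\log d,\qquad\sum_{j\text{ heavy}}b_j^2\le C\omega^{27}\log^2d . \tag{16}
$$
The bound $e^{b_j}\le2/\zeta_1$ and (G3) also prove the first part of (15).

**Improving (14).** We have $\hat Z^\star\ge\beta/2$ and $r\ge\bar Z^c\ge\beta/2$. Integrate (13), using (G4) for the light terms and $v_j=e_j+\mathcal O(\omega^9)$ for the heavy terms. Each $\hat\pi_j^w$ has constant sign, so
$$
\delta=\int_{\lambda_-}^\lambda\Big(\frac{wB^c}{\hat Z^c}-\frac{(w-1)B}{\hat Z}-\frac{wB^0}{r}\Big)
+\frac1k\sum_{j\text{ heavy}}b_je_j+\mathcal O(\omega^{37}/d). \tag{17}
$$
The integral has norm at most $C\omega^{11}/\sqrt d$. By (G2) and (16), the squared norm of the second term is at most
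$$
C\omega^{27}\log^2d/d+C\omega^{62}\log^2d/d^{3/2}.
$$
Thus $\|\delta\|\le\omega^{14}/(2\sqrt d)$.

For heavy $j$, take the inner product of (17) with $\lambda v_j=\lambda_*e_j+\mathcal O(\omega^9)$. By (G2), the integral contributes $\mathcal O(\omega^{20}/\sqrt d)$. The diagonal term contributes $b_j\lambda_*M_*/k=b_j$, up to an error. All errors together give
$$
\theta_j=b_j+\mathcal O(\omega^{37}/\sqrt d).
$$
Both inequalities in (14) have improved, so they hold up to $\lambda_1$.

**The exceptional index.** Put $X_J=W_Je^{\theta_J}$ and $f_J=f(Z^c+X_J,Z+X_J)$. The estimates above give
$$
b_J'=kX_Jf_J(1+\mathcal O(\mathcal E)),\qquad(1-e^{-b_J})'=kW_Jf_J(1+\mathcal O(\mathcal E)).
$$
Also,
$$
0\le F-f_J\le\frac w{Z^c}\,\frac{X_J}{Z^c+X_J}\le\frac w\beta\,X_Jf_J .
$$
It follows that
$$
0\le\alpha_J-k\int W_Jf_J\le C\beta^{-1}b_J\max_{\mathcal W}W_J\le C\omega^{45}/\sqrt d .
$$
This proves the second part of (15). ∎

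### D.6 Completion of the proofs

Divide $\mathcal W$ into $C\omega^9$ equal cells, forming the *coarse grid*. By (G1), we may choose $C$ so that $\max(Z^c,\beta)$ changes by a factor at most $2$ across two cells. By (6), with probability at least $1-C/\omega$,
$$
Z^c(\hat u_\lambda)\ge10\beta\qquad\text{at all points of the coarse grid}. \tag{18}
$$
Work on the intersection of this event with those of Lemmas 10, 11 and 12. Concavity of $\ell$ gives $Z^c(\hat u_\lambda)\le\hat Z^c$.

**The race finishes before the truncation acts.** By (18) and Lemma 10, $Z^c(\lambda_-)\ge9\beta$ and $Z^c(\lambda_+)<\beta$. Let $\lambda_Z$ be the first time at which $Z^c=\beta$. Choose a coarse grid point $\lambda^\circ$ between one and two coarse cells before $\lambda_Z$. Then $Z^c(\lambda^\circ)\le2\beta$.

Suppose that every index of the class had $\alpha_j(\lambda^\circ)\le1-\zeta_1$. Lemma 13 would give $\hat Z^c(\lambda^\circ)\le3\beta$, contradicting (18). Hence some index of the class exceeds $1-\zeta_1$ at $\lambda^\circ$. By Lemma 12, it exceeds $1$ at the next fine grid point, which precedes $\lambda_Z$.

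Let $\lambda^\sharp<\lambda_Z$ be the first fine grid point at which an index of the class has $\alpha_j>1$. Let $\lambda^\flat$ be the preceding grid point. Increments across a cell are less than $\zeta_2$. By Lemma 12, there is therefore an index $J$ of the class such that, among indices of the class,
$$
\max_j\alpha_j(\lambda^\flat)<1-\zeta_1,\qquad
\alpha_J(\lambda^\sharp)>1+\zeta_1,\qquad
\max_{j\ne J}\alpha_j(\lambda^\sharp)<1-\zeta_2 . \tag{19}
$$
On $[\lambda_-,\lambda^\sharp]$, the credits of the class satisfy $A_j=\alpha_j+\mathcal O(\mathcal E)$, by Lemma 10 and the estimate for $I'$. Thus $J$ is the unique first index to collect one nat, and $\lambda(\tau)\in(\lambda^\flat,\lambda^\sharp)$.

**The winner captures the trajectory.** Apply Lemma 13 up to $\lambda^\flat$ with no exceptional index. At that time $b_J\le\log(2/\zeta_1)$, and every posterior weight at $\hat u$ is at most $C\omega^{195}/\sqrt d$. By the absorption property of Appendix C.2, capture has not yet occurred.

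If $b_J(\lambda^\sharp)\le\omega^{10}$, then (15) gives $\alpha_J(\lambda^\sharp)\le1+\mathcal O(\mathcal E)$. This contradicts (19). Hence $b_J=\omega^{10}$ at some $\lambda_2\in(\lambda^\flat,\lambda^\sharp)$, and Lemma 13 applies up to $\lambda_2$.

Since $\alpha_J(\lambda^\sharp)>1$, the weight $W_J$ exceeds $1/d$ somewhere in the window. By (G1), $W_J\ge e^{-C\omega^9}$ throughout it. Using (14) and (15), the odds against $J$ at $\hat u_{\lambda_2}$ satisfy
$$
\Omega=\frac{\hat Z-W_Je^{\theta_J}}{W_Je^{\theta_J}}\le Ce^{C\omega^9-\omega^{10}}\le e^{-\omega^{10}/2}.
$$
Theorem 7(i) gives $\hat x_1=y_J$.

Both $\lambda(t_{\rm cap})$ and $\lambda(\tau)$ lie in $[\lambda^\flat,\lambda^\sharp]\subset\mathcal W$, an interval of length $h\le d^{-5/8}$. This proves the selection and transition statements.

**The trajectory.** Lemmas 10 and 13 give $\|\hat u-u\|\le\omega^{14}/\sqrt d$ up to $\lambda_2$. For $\lambda\ge\lambda_2$, Theorem 7(i) gives
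$$
\|\hat u_\lambda-\hat u_{\lambda_2}-(\lambda-\lambda_2)y_J\|\le1/d .
$$
The broken path $u_{\min(\lambda,s)}+(\lambda-s)_+y_J$ is $C\sqrt d$-Lipschitz in $s$. Moving $s$ from $\lambda_2$ to $\lambda(\tau)$ therefore costs at most $C\sqrt d\,h\le C\omega^{-129}$. The total error is at most $d^{-1/8}$. Multiplication by $1-t$ gives the trajectory statement. This proves Theorem 4 and its guided version. ∎

**Proof of Corollary 6, with or without guidance.** For $y\in\mathcal D_c$, let $\mathsf h(\xi,y)$ be the first $\lambda\in\mathcal W$ at which
$$
k\int_{\lambda_-}^\lambda W(y)\,f\big(\max(\bar Z^c,\beta),\max(\bar Z,\beta)\big)=1 .
$$
Set $\mathsf h=\infty$ if there is no such time or if $y\notin\mathcal D_c$. This function does not depend on the training set. By (10), the integral for $y_j$ equals $\alpha_j(1+\mathcal O(\mathcal E))$. Now (19) proves (i).

For (ii), let $K$ minimize $\mathsf h(\xi,y_j)$ over $\mathcal A\cup\mathcal B$, with ties broken uniformly at random. By exchangeability, $K$ is uniform on $\mathcal A\cup\mathcal B$.

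Work on the event that the preceding proof applies to both training sets. The two selected indices coincide exactly when $K\in\mathcal A\cap\mathcal B$. Both selected indices are heavy. Applying (9) to the union, which has at most $2N$ elements, shows that distinct selected indices satisfy
$$
|e_i\cdot e_j|\le\omega^8\sqrt d<\|e_i\|^2
$$
outside an event of probability $C/d$. They therefore correspond to distinct points. This proves (ii), and completes Theorem 7. ∎
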